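\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\dom}{{\rm dom}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}
{\hfill$\Box$\end{trivlist}}

\title{On the Linear Convergence of Approximate Proximal Splitting without an Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The approximate proximal splitting (APS) methods of Kadkhodaie, Sanjabi and Luo minimize a smooth plus a non-smooth convex function. They are known to converge linearly under a local error bound. We replace the error bound by a strictly weaker condition at one point: at the limit of the iterates, every direction of zero second order growth is tangent to the solution set. For subanalytic problems this condition is also necessary. Where it fails, we determine the exact worst-case rate of the APS class and attain it by proximal splitting in a fixed metric. The condition can hold at every solution of a problem whose Kurdyka--\L ojasiewicz exponent is arbitrarily close to one. We give applications to block coordinate descent and to nuclear norm regularization.
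\end{abstract}

\section{Introduction}
Consider the convex problem
\begin{equation}\label{eq:main}
\min_{x\in X}\quad F(x)=f_1(x)+f_2(x).
\end{equation}
Here $X\subseteq\R^n$ is closed and convex, and $f_1$ is closed, proper and convex. The function $f_2$ is convex with an $L$-Lipschitz gradient, $L>0$, on an open convex set $\Omega\supseteq X$. We absorb the indicator function of $X$ into $f_1$, so $F=+\infty$ outside $X$. The optimal value $F^*$ is assumed finite and the solution set $X^*$ nonempty. No boundedness assumption is made.

\subsection{Motivating Applications}
{\it Nuclear Norm Regularization:} A low rank matrix $U$ is commonly estimated from linear measurements by solving
\begin{equation}\label{eq:nuc}
\min_U\ \tfrac12\|A(U)-b\|^2+\|U\|_*.
\end{equation}
For the vector analogues, LASSO and group LASSO, an error bound always holds. For \eqref{eq:nuc} it holds under strict complementarity and can fail otherwise \cite{ZS}. Linear convergence of APS methods for this problem is the question raised at the end of \cite{KSL}.

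{\it Constrained Least Squares:} A solution of $Ax=b$ in a convex set $X$ can be found by minimizing $\frac12\|Ax-b\|^2$ over $X$. When $X$ is not polyhedral, the error bound may again fail.

\subsection{Linear Convergence of First Order Methods for Problem \eqref{eq:main}}
The proximal splitting method (PSM) alternates a gradient step on $f_2$ with a proximal step on $f_1$. Extending the framework of Luo and Tseng \cite{LT}, Kadkhodaie, Sanjabi and Luo \cite{KSL} allowed a gradient error proportional to the length of the step. The resulting APS class contains the block coordinate descent (BCD) method. Their main result \cite[Theorem 4.4]{KSL} is that an APS method with sufficient decrease converges R-linearly if the problem has a local error bound.

Later work identified this hypothesis, locally, with quadratic growth and with the Kurdyka--\L ojasiewicz (KL) inequality of exponent $1/2$ \cite{DL,BNPS,Zhang}. It suffices to assume the KL inequality near a cluster point of the iterates. An exponent $\vartheta>1/2$ gives only the rate $O(r^{-(1-\vartheta)/(2\vartheta-1)})$ after $r$ iterations \cite{AB,ABS,FGP}.

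There are also converse results, in which an error bound is derived from linear convergence \cite{NNG,Zhang,LTT,GRV}. To obtain the bound on a neighborhood, they assume one contraction factor for all starting points in it. They do not say when every sequence converges linearly with its own constants, which is the conclusion of \cite{KSL}.

\subsection{Our Contribution}
We study the condition that, at a solution $\bar x$, the kernel of the second subderivative of $F$ equals the tangent cone to $X^*$. We call it the \emph{tangent cone condition} and prove the following.
\begin{enumerate}
\item {\it It is sufficient.} Every APS sequence with sufficient decrease has a limit in $X^*$, and converges R-linearly if the condition holds at that limit (Theorem \ref{th:main}).
\item {\it It is strictly weaker than the error bound.} For each $k\ge1$ there is a semialgebraic problem that satisfies it at every solution, although at one of them the KL theory gives nothing better than $O(r^{-1/k})$ (Proposition \ref{prop:ex}).
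\item {\it It is necessary for subanalytic problems.} If it fails at $\bar x$, the worst-case rate of APS sequences with limit $\bar x$ is exactly $r^{-1/(p-2)}$. Here $p>2$ is the least order at which the analogous condition holds (Theorem \ref{th:conv}).
\end{enumerate}
Thus, for subanalytic problems, we obtain the weakest possible hypothesis for the conclusion of \cite[Theorem 4.4]{KSL}.

The closest earlier results impose the error bound only on a set that contains the iterates, or along the iterates themselves \cite{GRV,WYYZZ,CMY}. Our proof also uses growth only on a subset. The difference is that our hypothesis refers to $F$ and $\bar x$ alone, and we prove that every APS sequence visits the subset often enough.

Special cases of the condition are familiar. At an isolated solution it is the classical criterion for quadratic growth \cite[Theorem 13.24]{RW}, evaluated for the nuclear norm in \cite{FNP}. For a $C^2$ function with a manifold of minimizers it is the Morse--Bott property, which is equivalent to the error bound \cite{RB}. The gain occurs outside these two cases.

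\section{Preliminaries}
\subsection{Error Bounds}
Let $\prox_g(x)=\arg\min_y\{g(y)+\frac12\|y-x\|^2\}$, and put
\[
\varphi(x)=\dist(x,X^*),\qquad \psi(x)=\|x-\prox_{f_1}(x-\nabla f_2(x))\|.
\]
\begin{definition}{\bf(Local Error Bound \cite{LT,KSL})}\label{def:EB}
For every $\nu\ge F^*$ there are $\tau,\delta>0$ such that $\varphi(x)\le\tau\psi(x)$ whenever $F(x)\le\nu$ and $\psi(x)\le\delta$.
\end{definition}

Let $\bar x\in X^*$ and $v\in\partial F(x)$. Then $x=\prox_{f_1}(x-\nabla f_2(x)+v)$, so non-expansiveness gives $\psi(x)\le\|v\|$. Also $F(x)\le F^*+\|v\|\|x-\bar x\|$. Hence Definition \ref{def:EB} implies the following \emph{error bound at $\bar x$}: for some $\tau,\delta>0$,
\begin{equation}\label{eq:EB}
\varphi(x)\le\tau\|v\|\quad\text{whenever } v\in\partial F(x),\ \|x-\bar x\|\le\delta,\ \|v\|\le\delta .
\end{equation}

\subsection{The Tangent Cone Condition}
The tangent cone $T_{X^*}(\bar x)$ is the closed cone generated by $X^*-\bar x$. Since $X^*$ is convex, $w$ belongs to it if and only if $\varphi(\bar x+sw)/s\to0$ as $s\downarrow0$, and it suffices to check this along one sequence. For $p\ge2$ define
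\begin{equation}\label{eq:q}
q_p(w)=\liminf_{s\downarrow0,\ w'\to w}\frac{F(\bar x+sw')-F^*}{s^p},\qquad
Z_p(\bar x)=\{w: q_p(w)=0\}.
\end{equation}
Up to a factor $2$, $q_2$ is the second subderivative of $F$ at $\bar x$ for the subgradient $0$ \cite{RW}. We always have $T_{X^*}(\bar x)\subseteq Z_p(\bar x)$.

\begin{definition}{\bf(Tangent Cone Condition)}\label{def:TC}
The tangent cone condition of order $p$ holds at $\bar x\in X^*$ if $Z_p(\bar x)=T_{X^*}(\bar x)$. If no order is mentioned, $p=2$.
\end{definition}

\begin{lemma}\label{lm:EB}
The error bound \eqref{eq:EB} implies the tangent cone condition at $\bar x$.
\end{lemma}
\begin{pf}
Let $w\in Z_2(\bar x)$. Choose $x_i=\bar x+s_iw_i$ with $s_i\downarrow0$, $w_i\to w$ and $F(x_i)-F^*=o(s_i^2)$. Put $y_i=\prox_F(x_i)$ and $v_i=x_i-y_i\in\partial F(y_i)$. Since $F(y_i)+\frac12\|v_i\|^2\le F(x_i)$, we have $\|v_i\|=o(s_i)$. Applying \eqref{eq:EB} at $y_i$ gives $\varphi(x_i)\le(1+\tau)\|v_i\|=o(s_i)$. So $w$ is tangent.
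\end{pf}

The condition controls $F$ only in regions that approach $\bar x$ non-tangentially.

\begin{lemma}\label{lm:growth}
Suppose $Z_p(\bar x)=T_{X^*}(\bar x)$. For every $M>0$ there are $\mu,\delta>0$ such that
\[
F(x)-F^*\ge\mu\|x-\bar x\|^p\quad\text{whenever }\|x-\bar x\|\le\min\{\delta,M\varphi(x)\}.
\]
\end{lemma}
\begin{pf}
Otherwise there are $s_i\downarrow0$ and unit vectors $w_i\to w$ such that $x_i=\bar x+s_iw_i$ satisfies $F(x_i)-F^*=o(s_i^p)$ and $\varphi(x_i)\ge s_i/M$. The first relation gives $w\in Z_p(\bar x)$. Thus $w$ is tangent and $\varphi(x_i)=o(s_i)$, contradicting the second.
\end{pf}

The converse of Lemma \ref{lm:EB} is false, even if the condition holds at all solutions. Write $[t]_+=\max\{t,0\}$.

\begin{proposition}\label{prop:ex}
Let $k\ge1$ be an integer, let $f_1$ be the indicator function of $X=[-1,1]^2$, and let
\begin{equation}\label{eq:ex}
f_2(x)=[-x_2]_+^2+G(x),\qquad G(x)=\int_{\R}t^{2k}\,[2tx_1-t^2-x_2]_+^{3/2}\,dt .
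\end{equation}
This is a semialgebraic instance of \eqref{eq:main}, and the tangent cone condition holds at every solution. At the solution $0$ the error bound fails, and every KL exponent is at least $(k+1)/(k+2)$.
\end{proposition}
\begin{pf}
The integrand is convex in $x$, so $G$ is convex. Put $u=[x_1^2-x_2]_+$. Since $2tx_1-t^2-x_2=x_1^2-x_2-(t-x_1)^2$, a change of variable gives
\[
G(x)=u^2\int_{-1}^1(x_1+t\sqrt u)^{2k}(1-t^2)^{3/2}dt=\sum_{j=0}^k\beta_j\,x_1^{2(k-j)}u^{j+2},\qquad \beta_j>0.
\]
For instance, $G=\frac{\pi}{16}(6x_1^2u^2+u^3)$ when $k=1$. Hence $f_2$ is semialgebraic, $\nabla f_2$ is Lipschitz on bounded sets, $F^*=0$, and $X^*=\{x\in X:x_2\ge x_1^2\}$.

Let $\bar x\in X^*$ and $w\in Z_2(\bar x)$. Then $w\in T_X(\bar x)$, which settles the case $\bar x_2>\bar x_1^2$. If $\bar x_2=\bar x_1^2$, the Slater point $(0,1/2)$ shows that
\[
T_{X^*}(\bar x)=\{w\in T_X(\bar x):2\bar x_1w_1\le w_2\}.
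\]
When $\bar x_1\ne0$, the required inequality follows from $F\ge\beta_0x_1^{2k}u^2$. When $\bar x=0$, it follows from $F\ge[-x_2]_+^2$.

Finally, at $x=(t,0)$ with $t\downarrow0$ we have $\varphi(x)\sim t^2$, $F(x)=t^{2k+4}\sum_j\beta_j$ and $\|\nabla F(x)\|=O(t^{2k+2})$. So \eqref{eq:EB} fails, and a KL inequality $\|\nabla F\|\ge cF^{\vartheta}$ forces $\vartheta\ge(k+1)/(k+2)$.
\end{pf}

\section{Approximate Proximal Splitting (APS) Method}
\begin{definition}{\bf(APS \cite{KSL})}
An APS sequence is a sequence $\{x^r\}$ in $\dom F$ such that
\begin{equation}\label{eq:APS}
x^{r+1}=\prox_{\alpha^rf_1}\big(x^r-\alpha^r(\nabla f_2(x^r)+e^r)\big),\qquad
\|e^r\|\le\kappa\|x^{r+1}-x^r\|,
\end{equation}
where $\kappa\ge0$ and $\alpha^r\ge\underline\alpha>0$. We call it \emph{admissible} if, for some $c_1>0$,
\begin{equation}\label{eq:SD}
F(x^r)-F(x^{r+1})\ge c_1\|x^{r+1}-x^r\|^2\quad\text{for all } r.
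\end{equation}
\end{definition}

Admissible sequences are the ones treated in \cite[Theorem 4.4]{KSL}. By \cite[Lemma 4.2]{KSL}, an APS sequence is admissible if
\begin{equation}\label{eq:step}
\sup_r\alpha^r<\frac2{L+2\kappa}.
\end{equation}
Write $d_r=\|x^{r+1}-x^r\|$ and $c_2=L+\kappa+1/\underline\alpha$. The optimality condition in \eqref{eq:APS} gives
\begin{equation}\label{eq:v}
v^{r+1}:=\nabla f_2(x^{r+1})-\nabla f_2(x^r)-e^r-\frac{x^{r+1}-x^r}{\alpha^r}\in\partial F(x^{r+1}),
\qquad \|v^{r+1}\|\le c_2d_r .
\end{equation}

Our lower bound uses a special member of the class. For a symmetric matrix $H\succeq LI$ let $\|z\|_H^2=z^THz$. The \emph{scaled PSM} is the iteration $x^{r+1}=S(x^r)$, where
\[
S(x)=\arg\min_y\Big\{f_1(y)+f_2(x)+\langle\nabla f_2(x),y-x\rangle+\tfrac12\|y-x\|_H^2\Big\}.
\]
This is the exact PSM after a linear change of variables, and $S:\Omega\to\dom F$ is continuous. The function in braces lies between $F(y)$ and $F(y)+\frac12\|y-x\|_H^2$, and is $1$-strongly convex for $\|\cdot\|_H$. This gives the standard inequality
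\begin{equation}\label{eq:three}
F(S(x))+\tfrac12\|y-S(x)\|_H^2\le F(y)+\tfrac12\|y-x\|_H^2\qquad(x\in\Omega,\ y\in\R^n).
\end{equation}
Taking $y=x$ yields \eqref{eq:SD} with $c_1=L/2$. Moreover, \eqref{eq:APS} holds with
\[
\alpha^r=1/\lambda_{\max}(H),\quad e^r=(H-\lambda_{\max}(H)I)(x^{r+1}-x^r),\quad
\kappa=\lambda_{\max}(H)-\lambda_{\min}(H).
\]
So the scaled PSM started in $\dom F$ is admissible. It even obeys \eqref{eq:step}.

\section{Linear Convergence of APS}\label{sec:lin}
The analysis rests on three properties. Let $\ell_r=\sum_{j\ge r}d_j$, and call an index $r\ge1$ \emph{regular} if $d_r\ge d_{r-1}/2$.
\begin{itemize}
\item {\bf Sufficient Decrease:} inequality \eqref{eq:SD}.
\item {\bf Tangent Cone Condition:} Definition \ref{def:TC}, at the limit point.
\item {\bf Non-tangential Approach:} there is $M\ge1$ such that
\begin{equation}\label{eq:NT}
\ell_r\le M\varphi(x^r)\quad\text{for every regular } r.
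\end{equation}
\end{itemize}
We first derive the third property from the first, and then prove the rate. If an iterate is optimal, \eqref{eq:SD} makes the sequence constant from there on. In this section we set that trivial case aside. Then \eqref{eq:v} shows that $d_r>0$ and $v^{r+1}\ne0$ for all $r$.

For the exact PSM, Fej\'er monotonicity gives $\|x^r-\bar x\|\le2\varphi(x^r)$ (see \cite{BB}). A length bound like \eqref{eq:NT} follows in that case from the theory of self-contracted curves \cite{MP,DDDL,BD}; see \cite{ST} for other norms. APS sequences need not be Fej\'er monotone or self-contracted, so we use the following auxiliary estimate. It is proved in the Appendix.

\begin{lemma}\label{lm:chain}
For every $n$ and $\theta>0$ there is $M=M(n,\theta)\ge1$ with the following property. Let $y_1,\dots,y_N\in\R^n$, let $\sigma_1,\dots,\sigma_N\ge0$, and let $h_1,\dots,h_N$ be affine functions with unit gradients. Suppose that
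\begin{equation}\label{eq:chain}
\|y_{i+1}-y_i\|\le\sigma_i\ \ (i<N),\qquad h_i(y_i)\ge\theta\sigma_i,\qquad h_i(y_j)\le0\ \ (j>i).
\end{equation}
Then $\sum_i\sigma_i\le M\max_ih_i(y_1)$.
\end{lemma}

\begin{lemma}\label{lm:NT}
An admissible sequence satisfies \eqref{eq:NT} with $M=M(n,c_1/(4c_2))$, and converges to a point of $X^*$.
\end{lemma}
\begin{pf}
Let $r$ be regular, and let $r=r_1<r_2<\cdots$ be the finite or infinite list of regular indices from $r$ on. Let $\sigma_i$ be the sum of the $d_j$ with $r_i\le j<r_{i+1}$, where $r_{i+1}=\infty$ if $r_i$ is the last one. Each term of this sum after the first is less than half of its predecessor, so $\sigma_i\le2d_{r_i}$. Put $y_i=x^{r_i}$ and
\[
h_i(y)=\frac{F(x^{r_i})+\langle v^{r_i},y-x^{r_i}\rangle-F(x^{r_i+1})}{\|v^{r_i}\|}.
\]
By convexity, $h_i(y)\le0$ whenever $F(y)\le F(x^{r_i+1})$. This covers all later iterates and all points of $X^*$. In particular $h_i(x^r)\le\varphi(x^r)$. Regularity and \eqref{eq:v} give $\|v^{r_i}\|\le2c_2d_{r_i}$, so by \eqref{eq:SD},
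\[
h_i(y_i)\ge\frac{c_1d_{r_i}}{2c_2}\ge\frac{c_1}{4c_2}\sigma_i .
\]
Lemma \ref{lm:chain}, applied to each finite initial part of the list, gives $\ell_r=\sum_i\sigma_i\le M\varphi(x^r)$.

If there is no regular index, then $d_r$ decays geometrically. In both cases $\ell_0<\infty$, so $x^r$ has a limit $\bar x$. By \eqref{eq:v}, $F(x^{r+1})-F^*\le c_2d_r\varphi(x^{r+1})\to0$. Since $F$ is closed, $\bar x\in X^*$.
\end{pf}

\begin{theorem}\label{th:main}
Let $\{x^r\}$ be an admissible APS sequence, and let $\bar x\in X^*$ be its limit.
\begin{enumerate}
\item If the tangent cone condition holds at $\bar x$, then $x^r\to\bar x$ R-linearly and $F(x^r)\to F^*$ Q-linearly.
\item If the condition of order $p>2$ holds at $\bar x$, then
\[
\|x^r-\bar x\|=O(r^{-1/(p-2)}),\qquad F(x^r)-F^*=O(r^{-p/(p-2)}).
\]
\end{enumerate}
\end{theorem}
\begin{pf}
Let $p\ge2$ be the order. For a regular index $j$, \eqref{eq:NT} gives
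\[
\|x^j-\bar x\|\le\ell_j\le M\varphi(x^j)\le M\|x^j-\bar x\|.
\]
So Lemma \ref{lm:growth} applies to $x^j$ when $j$ is regular and large. With convexity and \eqref{eq:v} it yields
\[
\mu\|x^j-\bar x\|^p\le F(x^j)-F^*\le c_2d_{j-1}\|x^j-\bar x\|.
\]
Therefore $\ell_j\le M(c_2d_{j-1}/\mu)^{1/(p-1)}$.

Now let $r$ be any large index. If no regular index exceeds $r$, then $\ell_r\le2d_r$. Otherwise the first regular $j>r$ satisfies
\begin{equation}\label{eq:next}
d_{j-1}\le d_r,\qquad \ell_r\le2d_r+\ell_j .
\end{equation}
Since $d_r\to0$, in both cases there is a constant $C$ such that
\begin{equation}\label{eq:key}
\ell_r^{\,p-1}\le Cd_r=C(\ell_r-\ell_{r+1})\quad\text{for all large } r.
\end{equation}
We finish as in \cite{AB}, using $\|x^r-\bar x\|\le\ell_r$ and
\begin{equation}\label{eq:cost}
F(x^{r+1})-F^*\le\|v^{r+1}\|\,\|x^{r+1}-\bar x\|\le c_2d_r\ell_r .
\end{equation}

If $p=2$, then $\ell_{r+1}\le(1-1/C)\ell_r$, which proves R-linear convergence. By \eqref{eq:cost}, \eqref{eq:key} and \eqref{eq:SD},
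\[
F(x^{r+1})-F^*\le\frac{c_2C}{c_1}\big(F(x^r)-F(x^{r+1})\big),
\]
which proves Q-linear convergence of the values.

If $p>2$, convexity of $s\mapsto s^{2-p}$ gives
\[
\ell_{r+1}^{2-p}\ge\ell_r^{2-p}+(p-2)\ell_r^{1-p}d_r\ge\ell_r^{2-p}+(p-2)/C .
\]
Hence $\ell_r=O(r^{-1/(p-2)})$. Summing \eqref{eq:cost} from $r$ to $2r-1$ gives $r(F(x^{2r})-F^*)\le c_2\ell_r^2$, and the bound on the values follows.
\end{pf}

By Lemma \ref{lm:EB}, Theorem \ref{th:main} contains \cite[Theorem 4.4]{KSL} and its localized versions for \eqref{eq:main}. It also shows that \emph{every} admissible sequence for problem \eqref{eq:ex} converges linearly, including those with limit $0$.

\section{Necessity of the Tangent Cone Condition}
We call problem \eqref{eq:main} \emph{subanalytic} if the epigraph of $F$ is a subanalytic set. This holds, for example, when $f_1$ and $X$ are semialgebraic and $f_2$ is semialgebraic or real analytic.

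We use the following facts \cite{DM}. Bounded subanalytic sets and semialgebraic sets are globally subanalytic, and so is every set or function defined from them by a first order formula. In addition:
\begin{itemize}
\item[(S1)] A globally subanalytic subset of $\R$ is a finite union of points and intervals.
\item[(S2)] A globally subanalytic function $g:(0,1]\to\R$ either vanishes near $0$, or satisfies $g(s)\sim cs^a$ as $s\downarrow0$ with $c\ne0$ and $a$ rational.
\end{itemize}
In the lemma and proofs below we translate so that $\bar x=0$ and $F^*=0$, and write $T=T_{X^*}(0)$.

\begin{lemma}\label{lm:blow}
Suppose the problem is subanalytic and $Z_2(0)\ne T$. Then there is a least $p>2$ with $Z_p(0)=T$, and it is rational. Put $q=q_p$ and $F_s(z)=s^{-p}F(sz)$.
\begin{enumerate}
\item There is $w_0$ with $0<q(w_0)<\infty$.
\item For each $y\in\dom q$ there are $y_s\to y$ with $F_s(y_s)\to q(y)$ as $s\downarrow0$.
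\item The function $q$ is closed, convex and positively homogeneous of degree $p$.
\end{enumerate}
\end{lemma}
\begin{pf}
For $\sigma,s\in(0,1]$ let
\[
m_\sigma(s)=\min\Big\{1,\ \inf\{F(x):\|x\|=s,\ \dist(x,T)\ge\sigma s\}\Big\}.
\]
This function of $(\sigma,s)$ is globally subanalytic. It is positive, because the infimum is over a compact set that misses $X^*\subseteq T$. By (S2), $m_\sigma(s)\sim c_\sigma s^{a(\sigma)}$ with $a(\sigma)$ rational. The function $2^{a(\sigma)}=\lim_{s\downarrow0}m_\sigma(2s)/m_\sigma(s)$ is globally subanalytic and has countable range. By (S1) its range is finite. Let $p=\max_\sigma a(\sigma)$.

Let $w\notin T$ and $\sigma=\dist(w,T)/(2\|w\|)$. For $w'$ near $w$ and small $s$ we have $F(sw')\ge m_\sigma(s\|w'\|)\ge cs^p$ with $c>0$. As $Z_2(0)\ne T$, this forces $p>2$. It also gives $Z_p(0)=T$.

Now choose $\sigma$ with $a(\sigma)=p$. For small $s$ we have $m_\sigma(s)<1$, and the infimum is attained at some $x_s$. A cluster point $w_0$ of $x_s/s$ lies outside $T$ and has $q(w_0)\le c_\sigma$. This proves 1). It also shows that $w_0\in Z_{p'}(0)\setminus T$ for $2\le p'<p$, so $p$ is least.

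For 2), consider
\[
g(s)=\min\Big\{1,\ \inf_{y'}\big(\|y'-y\|+[F_s(y')-q(y)]_+\big)\Big\},\qquad 0<s\le1.
\]
It involves only a bounded part of the epigraph, and $p$ is rational, so $g$ is globally subanalytic. Its lower limit at $0$ is zero. By (S2) its limit is zero, and 2) follows from \eqref{eq:q}. Closedness and homogeneity follow directly from \eqref{eq:q}. Convexity follows from 2) and the convexity of each $F_s$.
\end{pf}

Write $a_r\asymp b_r$ if $a_r/b_r$ lies between two positive constants for all large $r$.

\begin{theorem}\label{th:conv}
Suppose the problem is subanalytic and the tangent cone condition fails at $\bar x\in X^*$. Let $p>2$ be the least order at which it holds. Then there are a matrix $H\succeq LI$ and a starting point in $\dom F$ for which the scaled PSM satisfies
\[
\|x^r-\bar x\|\asymp r^{-1/(p-2)},\qquad F(x^r)-F^*\asymp r^{-p/(p-2)}.
\]
Thus the rates in Theorem \ref{th:main} are the exact worst-case rates of admissible sequences with limit $\bar x$.
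\end{theorem}

A sequence that starts in a flat direction may drift into a steeper region, or converge to another solution. We choose a metric in which the drift is small, and then cancel it by the choice of the starting point. This last step is the covering argument used in dynamical systems; see \cite{ZG}.

\begin{pf}
{\it Step 1: the metric and the box.} Let $E$ be the span of the convex cone $\dom q$. Since $T=\{q=0\}$ is closed, Lemma \ref{lm:blow} provides a unit vector $w\notin T$ in the relative interior of $\dom q$. The restriction of $q$ to $E$ is finite and continuous near $\beta w$ for every $\beta>0$. Multiplying $f_1,f_2,L,H$ by a common positive factor does not change the iteration, so we may assume $q(w)=1$.

Decompose each $z\in\R^n$ orthogonally as
\[
z=aw+\xi+\zeta,\qquad \xi\in E\cap w^\perp,\quad \zeta\in E^\perp,
\]
and use $a',\xi',\zeta'$ for the components of $z'$. For $0<\epsilon<1$ define
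\[
|z|_\epsilon^2=a^2+\epsilon^{-2}(\|\xi\|^2+\|\zeta\|^2),\qquad \|z\|_H^2=L|z|_\epsilon^2 .
\]
Then $H\succeq LI$. Define $0<a_-<a_+$ by $a_-^{p-2}=2^{-p-1}$ and $a_+^{p-2}=2$, and let
\[
B=\{z:\ a_-\le a\le a_+,\ \|\xi\|\le\sqrt\epsilon,\ \|\zeta\|\le\epsilon^2\}.
\]
Fix $t\in(0,1)$, independent of $\epsilon$, so small that with $\rho=1+t$,
\begin{equation}\label{eq:t}
2^{p+1}(p-1)t\le1,\qquad 1+4t\rho^{2-p}>\rho^2 .
\end{equation}
Put $N(s)=\lceil Lts^{2-p}\rceil$ and $t_s=N(s)s^{p-2}/L$, so that $t_s\to t$ as $s\downarrow0$. For small $s$ we have $sB\subset\Omega$, and $\Phi_s(z)=s^{-1}S^{N(s)}(sz)$ is continuous on $B$. Sum \eqref{eq:three} over $N(s)$ iterations, use the monotonicity of the values, and rescale. For $z'=\Phi_s(z)$ and all $y$ this gives
\begin{equation}\label{eq:stage}
2t_sF_s(z')+|y-z'|_\epsilon^2\le2t_sF_s(y)+|y-z|_\epsilon^2 .
\end{equation}

{\it Step 2: the limiting inequality.} Call $(z,z')$ an \emph{$\epsilon$-pair} if $z\in B$, $z'\in E$, and for all $\beta>0$,
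\begin{equation}\label{eq:pair}
2tq(z')+(a'-\beta)^2+\epsilon^{-2}\|\xi'-\xi\|^2\le2tq(\beta w+\xi)+(a-\beta)^2+\epsilon^2 .
\end{equation}
We claim that, for small $\epsilon$, every $\epsilon$-pair satisfies
\begin{equation}\label{eq:strict}
a_-<\rho a'<a_+,\qquad \|\xi'-\xi\|<(1-\rho^{-1})\sqrt\epsilon .
\end{equation}
For $\beta=1$ the right side of \eqref{eq:pair} is bounded uniformly for small $\epsilon$. Hence $a'=O(1)$ and $\|\xi'-\xi\|=O(\epsilon)$, which proves the second assertion.

For the first, take any sequence of pairs with $\epsilon\to0$ along which $(a,a')$ converges, and denote the limit again by $(a,a')$. It suffices to show $a_-<\rho a'<a_+$ for this limit. Since $q$ is closed, and continuous on $E$ at $\beta w$,
\[
2tq(a'w)+(a'-\beta)^2\le2t\beta^p+(a-\beta)^2\qquad(\beta>0).
\]
Taking $\beta=2a$ gives $|a'-2a|\le a(1+2^pta^{p-2})$, so $a'\ge a-2^pta^{p-1}$. By \eqref{eq:t} the last expression is nondecreasing on $[a_-,a_+]$. Therefore
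\[
a'\ge a_-(1-t/2)>a_-/\rho .
\]
In particular $q(a'w)=(a')^p$. Letting $\beta\downarrow0$ gives $(a')^2(1+2t(a')^{p-2})\le a_+^2$. If $a'\ge a_+/\rho$, this contradicts the second inequality in \eqref{eq:t}. The claim follows.

Fix $\epsilon$ so small that the claim holds, that $q(w+\xi)<\infty$ for all $z\in B$, and that $B\cap T=\emptyset$.

{\it Step 3: small scales.} There is $s_0>0$ such that, for $0<s\le s_0$ and $z\in B$, the point $z'=\Phi_s(z)$ satisfies
\begin{equation}\label{eq:cover}
a_-\le\rho a'\le a_+,\qquad \|\xi'-\xi\|\le(1-\rho^{-1})\sqrt\epsilon,\qquad \rho\|\zeta'\|\le\epsilon^2 .
\end{equation}
Suppose instead that \eqref{eq:cover} fails along $s_i\downarrow0$ and $z_i\to z\in B$. Insert in \eqref{eq:stage} the points $y_{s_i}\to w+\xi$ of Lemma \ref{lm:blow}. The right side is bounded, so $z_i'=\Phi_{s_i}(z_i)$ and $F_{s_i}(z_i')$ are bounded. Along a subsequence $z_i'\to z'$, and $q(z')\le\liminf F_{s_i}(z_i')<\infty$. Thus $z'\in E$.

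Next insert the points $y_{s_i}\to\beta w+\xi$ whenever $q(\beta w+\xi)<\infty$. Since $\epsilon^{-2}\|\zeta\|^2\le\epsilon^2$, the limit of \eqref{eq:stage} gives \eqref{eq:pair}. For other $\beta$, \eqref{eq:pair} is trivial. So $(z,z')$ satisfies \eqref{eq:strict} and $\zeta'=0$. Then \eqref{eq:cover} holds for large $i$, a contradiction.

{\it Step 4: the starting point.} Put $s_k=s_0\rho^{-k}$. We seek points $z_k\in B$ with
\begin{equation}\label{eq:orbit}
z_{k+1}=\rho\,\Phi_{s_k}(z_k),\qquad k\ge0.
\end{equation}
Fix $K\ge1$. Given $(z_0,\dots,z_K)\in B^{K+1}$, let $z_k'=\Phi_{s_k}(z_k)$. Define $(\hat z_0,\dots,\hat z_K)$ by $\hat a_0=a_-$, $\hat\zeta_0=0$, $\hat\xi_K=0$ and, for $0\le k<K$,
\[
\hat a_{k+1}=\rho a_k',\qquad \hat\zeta_{k+1}=\rho\zeta_k',\qquad
\hat\xi_k=\xi_k-\xi_k'+\rho^{-1}\xi_{k+1}.
\]
By \eqref{eq:cover}, this is a continuous map of the compact convex set $B^{K+1}$ into itself. Brouwer's theorem gives a fixed point, and a fixed point satisfies \eqref{eq:orbit} for $k<K$. A diagonal subsequence as $K\to\infty$ gives \eqref{eq:orbit} for all $k$.

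{\it Step 5: the rate.} Let $x^r=S^r(s_0z_0)$ and $r_k=\sum_{j<k}N(s_j)$. Then
\[
x^{r_k}=s_kz_k,\qquad \|x^{r_k}\|\asymp s_k,\qquad r_k\asymp s_k^{2-p}.
\]
By \eqref{eq:three} with $y=0$, the norm $\|x^r\|_H$ is nonincreasing. Since $r_{k+1}/r_k$ is bounded, $\|x^r\|\asymp r^{-1/(p-2)}$.

The set $B$ is compact and misses $T=\{q=0\}$, so \eqref{eq:q} gives $\liminf_kF_{s_k}(z_k)>0$. By monotonicity of the values, $F(x^r)\ge cr^{-p/(p-2)}$ for some $c>0$ and all large $r$. Finally discard $x^0$, which may be infeasible. The remaining sequence is admissible, and Theorem \ref{th:main} gives the matching upper bound.
\end{pf}

Theorems \ref{th:main} and \ref{th:conv} together give the characterization.

\begin{corollary}\label{cor:iff}
For a subanalytic problem and $\bar x\in X^*$, the following are equivalent.
\begin{enumerate}
\item The tangent cone condition holds at $\bar x$.
\item Every admissible APS sequence with limit $\bar x$ converges R-linearly.
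\item For every $H\succeq LI$, every scaled PSM sequence with limit $\bar x$ converges R-linearly.
\end{enumerate}
In particular, all admissible APS sequences converge R-linearly if and only if the tangent cone condition holds at every solution.
\end{corollary}

Necessity is false for general convex functions. Let $t_k=2^{-k^2}$ for $k\ge2$. Put $\omega(s)=t_k$ on $(t_k,kt_k]$ and $\omega(s)=s$ elsewhere, and let $F(x)=f_1(x)=\int_0^{|x|}\omega(s)\,ds$ on $\R$. Since $F(kt_k)\le(kt_k)^2/k$, the condition fails at the unique solution $0$. Consider an admissible sequence that never reaches $0$. For each $r$, either $\ell_r\le4d_r$, or the index $j$ in \eqref{eq:next} has $|x^j|\ge\ell_j/M\ge\ell_r/(2M)$ and $c_2d_r\ge|v^j|\ge\omega(|x^j|)$. In both cases $d_r\ge c\,\omega(\ell_r/(2M))$ with $c>0$ fixed. So each iteration increases $\int_{\ell_r/(2M)}^1ds/\omega(s)$ by at least $c/(2M)$. On the other hand,
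\[
\int_\delta^1\frac{ds}{\omega(s)}\le\log\frac1\delta+\sum_{k:\,kt_k>\delta}k=O\Big(\log\frac1\delta\Big).
\]
Hence $\ell_r$ decays geometrically.

\section{Applications}
\subsection{Block Coordinate Descent Method}
Split $x$ into blocks $x_1,\dots,x_K$, and assume that $f_1$, including the constraint, is separable over them. Assume also, as in \cite{KSL}, that for some $\gamma>0$,
\[
f_2(y)\ge f_2(x)+\langle\nabla f_2(x),y-x\rangle+\gamma\|y-x\|^2
\]
whenever $x,y\in X$ differ in one block. Cyclic BCD minimizes $F$ exactly over each block in turn.

\begin{proposition}\label{prop:BCD}
Under these assumptions, cyclic BCD started in $\dom F$ converges to a solution. The convergence is R-linear if the tangent cone condition holds at the limit.
\end{proposition}
\begin{pf}
We use the reduction in \cite[Proposition 5.1]{KSL}. Let $x^r$ be the iterate after $r$ cycles, and $x^{r,k}$ the point obtained from it after $k$ block updates. The block optimality conditions give \eqref{eq:APS} with $\alpha^r=1$,
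\[
e^r_k=\nabla_kf_2(x^{r,k})-\nabla_kf_2(x^r)-(x_k^{r+1}-x_k^r),\qquad \kappa=1+\sqrt KL .
\]
The $k$-th update lowers $F$ by at least $\gamma\|x_k^{r+1}-x_k^r\|^2$, so \eqref{eq:SD} holds. Apply Theorem \ref{th:main}, and note that $\|x^{r,k}-x^r\|\le d_r$.
\end{pf}

This covers problems without an error bound. Add $(x_1+x_2+x_3)^2$ to the objective \eqref{eq:ex} and minimize over $[-1,1]^2\times\R$. The new objective is strongly convex in each coordinate. If $w\in Z_2(\bar x)$, then $w_1+w_2+w_3=0$, and $(w_1,w_2)$ is tangent to the solution set of \eqref{eq:ex} by Proposition \ref{prop:ex}. So the tangent cone condition holds at every solution, and coordinate descent converges linearly from every feasible point. The error bound fails along $(t,0,-t)$.

\subsection{Composite Problems and the Nuclear Norm}
Let $f_2(x)=h(Ax)$, where $h$ is strongly convex on bounded sets and has a Lipschitz gradient. Fix $\bar x\in X^*$, and put
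\[
g(x)=f_1(x)+\langle\nabla f_2(\bar x),x\rangle,\qquad \mathcal C=\arg\min g .
\]
Then $\bar x\in\mathcal C$. The next computation is of the kind used in \cite{FNP} for isolated solutions.

\begin{proposition}\label{prop:comp}
If the problem of minimizing $g$ satisfies the tangent cone condition at $\bar x$, then $Z_2(\bar x)=\ker A\cap T_{\mathcal C}(\bar x)$. Consequently, all admissible sequences with limit $\bar x$ converge R-linearly if
\begin{equation}\label{eq:chip}
\ker A\cap T_{\mathcal C}(\bar x)=T_{X^*}(\bar x).
\end{equation}
For a subanalytic problem, \eqref{eq:chip} is also necessary for this.
\end{proposition}
\begin{pf}
We have
\[
F(x)-F^*=\big[g(x)-g(\bar x)\big]+\big[h(Ax)-h(A\bar x)-\langle\nabla h(A\bar x),A(x-\bar x)\rangle\big].
\]
Both brackets are nonnegative. Near $\bar x$ the second lies between positive multiples of $\|A(x-\bar x)\|^2$. If $w\in Z_2(\bar x)$, both are $o(s_i^2)$ along a sequence $\bar x+s_iw_i$ with $w_i\to w$. Hence $w\in T_{\mathcal C}(\bar x)$ and $Aw=0$. Conversely, for such $w$ choose $\bar x+s_iw_i\in\mathcal C$ with $w_i\to w$. The first bracket is then zero and the second is $o(s_i^2)$. The remaining assertions follow from Theorems \ref{th:main} and \ref{th:conv}.
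\end{pf}

Equality \eqref{eq:chip} is the conical hull intersection property of $\mathcal C$ and $\bar x+\ker A$ at $\bar x$. That property is weaker than bounded linear regularity \cite{BBT}, on which the error bounds of \cite{ZS} rest.

The hypothesis on $g$ is trivial for constrained least squares with zero residual, where $g$ is the indicator function of $X$. It also holds for \eqref{eq:nuc}. Indeed, the inverse of the subdifferential of the nuclear norm is calm at every point of its graph \cite[Proposition 11]{ZS}. This is \eqref{eq:EB} for $g$, so Lemma \ref{lm:EB} applies. Since \eqref{eq:nuc} is semialgebraic, \eqref{eq:chip} decides, for every instance and every solution, whether all admissible sequences with that limit converge linearly.

The answer can differ between solutions of one problem. On $3\times3$ matrices take
\[
F(U)=\|U\|_*+\tfrac12\big[({\rm tr}\,U-2)^2+U_{33}^2+U_{12}^2+U_{13}^2\big].
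\]
Here $g(U)=\|U\|_*-{\rm tr}\,U$, and $\mathcal C$ is the positive semidefinite cone. The solutions are $U_a={\rm diag}(1-a,a,0)$ for $0\le a\le1$.

The cone $T_{\mathcal C}(U_0)$ consists of the symmetric matrices whose lower right $2\times2$ block is positive semidefinite. It meets $\ker A$ in the ray through ${\rm diag}(-1,1,0)$. So \eqref{eq:chip} holds, and all admissible sequences with limit $U_0$ converge linearly.

For $0<a<1$, the matrix with ones in positions $(2,3)$ and $(3,2)$ and zeros elsewhere violates \eqref{eq:chip}. So some admissible sequence converges to $U_a$ sublinearly. The error bound \eqref{eq:EB} therefore fails at $U_0$, since it would pass to the nearby solutions.

\section{Concluding Remarks}
Linear convergence of APS methods requires quadratic growth only in directions that leave the solution set at the limit point. For subanalytic problems this requirement is exact, and its higher order version gives the exact worst-case rate at each solution.

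The linear factor depends on the limit point and need not be uniform over starting points, in agreement with \cite{NNG,Zhang,LTT}. Our bound on it also involves the constant of Lemma \ref{lm:chain}, which grows very quickly with the dimension. The converse concerns the APS class, or the PSM in all fixed metrics. We do not claim it for the unscaled PSM or for BCD alone, and an exact criterion for those two methods remains to be found.

\appendix
\noindent\textbf{Proof of Lemma \ref{lm:chain}}

As in the work on self-contracted curves \cite{MP,DDDL,ST}, we charge length to progress along fixed directions. Call data satisfying \eqref{eq:chain} a \emph{chain}. Its \emph{length} is $\sum_i\sigma_i$ and its \emph{height} is $\max_ih_i(y_1)\ge0$. Any run of consecutive indices is again a chain. A chain is \emph{$(m,\eta)$-thin} if all the $\nabla h_i$ lie within distance $\eta$ of one $m$-dimensional subspace.

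We find, by induction on $m$, constants $\eta_m>0$ and $M_m\ge1$ such that every $(m,\eta_m)$-thin chain has length at most $M_m$ times its height. The case $m=n$ is the lemma. For $m=0$ take $\eta_0=1/2$ and $M_0=1$, since no nonempty chain is then thin.

Let $m\ge1$, write $\eta=\eta_{m-1}$ and $M=M_{m-1}$, and set
\[
\gamma=\frac{1}{2\big(M+(1+M)/\theta\big)},\quad \varrho=\frac{\gamma\eta}{4m},\quad
J=\big\lceil(1+4/\varrho)^m\big\rceil,\quad \eta_m=\min\Big\{\frac\eta2,\frac{\gamma}{8J}\Big\}.
\]
Consider a chain of height $D$ whose gradients lie within $\eta_m$ of an $m$-dimensional subspace $W$. Let $P$ be the orthogonal projection onto $W$. By the usual volume bound, the ball of radius $2$ in $W$ has a $\varrho$-net $\mathcal N$ with at most $J$ points.

Starting from the left, cut the chain into shortest runs $I_1,\dots,I_k$ that are not $(m-1,\eta)$-thin. What remains is $(m-1,\eta)$-thin or empty, and $k=0$ is allowed. Let $z_j$, $\lambda_j$ and $D_j$ be the first point, the length and the height of $I_j$. Put $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $\Lambda_0=0$.

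{\it Step 1: each run receives a label in $\mathcal N$.} Removing the last index $l$ from $I_j$ leaves a thin or empty run, whose length is at most $MD_j$. Thus $\theta\sigma_l\le h_l(y_l)\le(1+M)D_j$, and so $D_j\ge2\gamma\lambda_j$. Choose $i^*\in I_j$ with $h_{i^*}(z_j)=D_j$. Every $i\in I_j$ has $h_i(z_j)\ge h_i(y_i)-\lambda_j\ge-\lambda_j$. Hence every affine function
\[
g\in h_{i^*}+\gamma\,{\rm conv}\big(\{0\}\cup\{h_i:i\in I_j\}\big)
\]
satisfies $\|\nabla g\|\le2$ and
\begin{equation}\label{eq:g}
g(z_j)\ge\gamma\lambda_j,\quad g(z_{j'})\le0\ \ (j'>j),\quad g(y_1)\le2D,\quad
\|\nabla g-P\nabla g\|\le2\eta_m .
\end{equation}

Let $Q={\rm conv}(\{0\}\cup\{P\nabla h_i:i\in I_j\})$, and let $u\in W$ be a unit vector. Since $I_j$ is not thin, some $\nabla h_i$ with $i\in I_j$ is farther than $\eta$ from $W\cap u^\perp$. For this $i$ we have $|\langle u,\nabla h_i\rangle|\ge\eta-\eta_m\ge\eta/2$. So $Q$ has width at least $\eta/2$ in every direction of $W$.

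By John's ellipsoid theorem, $Q$ contains an ellipsoid whose $m$-fold dilation about its center contains $Q$. Therefore $Q$ contains a ball of $W$ of radius $\eta/(4m)$. The projected gradients $P\nabla g$ fill the set $P\nabla h_{i^*}+\gamma Q$, which contains a ball of radius $\varrho$ and so meets $\mathcal N$. We can thus choose $g_j$ satisfying \eqref{eq:g} with $e_j:=P\nabla g_j\in\mathcal N$. We call $e_j$ the label of $I_j$.

{\it Step 2: runs with the same label telescope.} Fix $1\le t\le k$. Let $j_1<\dots<j_l$ be the indices up to $t$ that carry a given label $e$. By \eqref{eq:g},
\begin{align*}
\gamma\lambda_{j_\nu}&\le g_{j_\nu}(z_{j_\nu})-g_{j_\nu}(z_{j_{\nu+1}})
\le\langle e,z_{j_\nu}-z_{j_{\nu+1}}\rangle+2\eta_m\|z_{j_\nu}-z_{j_{\nu+1}}\|\qquad(\nu<l),\\
\gamma\lambda_{j_l}&\le g_{j_l}(z_{j_l})\le2D+\langle e,z_{j_l}-y_1\rangle+2\eta_m\|z_{j_l}-y_1\|.
\end{align*}
Adding these inequalities gives
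\[
\gamma\sum_{\nu=1}^l\lambda_{j_\nu}\le2D+\langle e,z_{j_1}-y_1\rangle+4\eta_m\Lambda_t
\le2D+2\Lambda_{j_1-1}+4\eta_m\Lambda_t .
\]
Let $t'+1$ be the last index up to $t$ at which a new label appears. Summing over the at most $J$ labels, we obtain $\gamma\Lambda_t\le2J(D+\Lambda_{t'})+\gamma\Lambda_t/2$. Hence
\[
D+\Lambda_t\le(1+4J/\gamma)(D+\Lambda_{t'}).
\]
The first $t'$ runs carry one label fewer than the first $t$. After at most $J$ repetitions we reach $D+\Lambda_k\le(1+4J/\gamma)^JD$.

{\it Step 3: the remainder.} If the remainder is nonempty, its first point is within $\Lambda_k$ of $y_1$. So its height is at most $D+\Lambda_k$, and its length is at most $M(D+\Lambda_k)$. The whole chain therefore has length at most $M_mD$, where $M_m=(1+M)(1+4J/\gamma)^J$. This completes the induction. \hfill$\Box$

\end{document}
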